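# The busiest period of the non-stationary Hawkes process with non-exponential kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying baseline describes when the events of a Hawkes process are most frequent on average. We ask how well it predicts the single busiest of $n$ periods. For a general bounded kernel with finite mean, the record level has a Gumbel approximation. The time of the record is asymptotically distributed, in total variation, with weights $\exp\{L_n\nu(k/n)\}$, where $\nu$ is the baseline and $L_n\asymp\log\log n$. Thus the record finds the maximum of the baseline, but only at an iterated-logarithm rate. For strictly decreasing kernels, and for Gamma and Weibull kernels with shape between one and two, the weights are $(\log n)^{\kappa\nu(k/n)}$ with an explicit $\kappa$. For these kernels we also obtain the exact tails of the stationary intensity and counts, and show that a large value is shared among families according to a Poisson–Dirichlet law. The formula for $\kappa$ fails, by an arbitrarily large factor, for kernels with a sharply defined latent period.

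## 1 Introduction

In a Hawkes process [11], every event raises the rate of later events. Kwan, Chen and Dunsmuir [14] study the non-stationary version $N^n$ with intensity

$$\lambda^n_t=\nu(t/n)+\int_0^{t-}g(t-s)\,dN^n_s,\qquad t\in[0,n],\tag{1}$$

where the branching ratio $\eta=\int g$ is less than one. They identify the limits of time averages of the intensity and deduce asymptotic normality of the maximum likelihood estimator. Functional limit theorems for related models are given in [7].

The leading example in [14] is a trading day whose baseline is largest at the open. This suggests a question that time averages cannot answer: does the busiest period of the day occur near the open, and how busy is it?

Two simple guesses disagree. Without excitation, the chance that a count with mean $\nu$ reaches a high level $x$ is about $e^{-\nu}\nu^x/x!$, and the record is of order $\log n/\log\log n$. The record is then strongly attracted to the maximum of the baseline. If instead the record came from one exceptionally large family of events, its time would have density proportional to $\nu$ and would not localise at all. We show that neither guess is right. The baseline has no effect on the exponential rate of the tail, and it enters through the exponent of a power-law correction.

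Earlier results on large values are of four kinds.

- Exponential moment and tail bounds are proved in [17, 15]. They do not identify the correction.
- Large and precise deviations [5, 9] concern counts over windows whose length grows.
- With regularly varying marks, the tails of cluster functionals follow a single-big-jump principle [4].
- Closest to this paper, Kanazawa and Sornette [13] derive, by a field-theoretic calculation near $\eta=1$, the power law $\lambda^{2\nu m-1}$ for the density of the stationary intensity. Here $m$ is the mean delay of a mixture of exponential kernels.

For the exponential kernel, the Laplace transform of the intensity reduces to a quadrature [12]. For non-exponential kernels we know of no exact tail asymptotics at fixed $\eta<1$, and of no limit law for the record or its time, even when the baseline is constant.

Our method is to study the solution of a nonlinear Volterra equation at the threshold between decay and blow-up, a viewpoint familiar from bistable reaction–diffusion equations [8]. The threshold solution need not approach an equilibrium, and the main theorem does not require it to.

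Section 2 fixes notation. Section 3 gives the laws of the record and its time (Theorem 3.1). Section 4 computes the rate of localisation (Theorem 4.1) and shows that a latent period can change it (Theorem 4.3). Section 5 treats the kernels of [14], and Section 6 concludes. Appendix A analyses the Volterra equation, and Appendix B proves the auxiliary results of Section 3.

## 2 Setup and notation

We use the cluster representation of [12]. Immigrants arrive at rate $\nu(t/n)$, and an event at time $s$ has children according to a Poisson process with rate $g(\cdot-s)$. An immigrant together with its descendants is a *family*. All functions defined on $\mathbb R_+$ are extended by zero to the negative half-line.

For a weight function $f\ge0$, let

$$Z^n_k=\int f(k-s)\,dN^n_s,\qquad M_n=\max_{1\le k\le n}Z^n_k .$$

Let $\hat k_n$ be an index attaining the maximum, with ties broken uniformly at random. The choice $f=\mathbf 1_{[0,1)}$ gives the count in the $k$th period. The choice $f=g$ gives the excitation $\lambda^n_k-\nu(k/n)$. Write $Z^\mu_k$ for the same statistic of the stationary process with constant baseline $\mu$, and put $p_\mu(x)=\mathbb P(Z^\mu_0\ge x)$.

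Let $F(v)=e^v-1$ and $\bar G(t)=\int_t^\infty g$. Let $a$ be the positive root of $a=\eta F(a)$. By convexity, $\eta F(v)<v$ on $(0,a)$, $\eta F(v)>v$ on $(a,\infty)$, and $\eta e^a>1$.

For $\phi\ge0$, let $X_\phi(t)=\sum_\tau\phi(t-\tau)$, the sum being over a family founded at time $0$. Conditioning on the first generation shows that $u[\phi](t)=\log\mathbb Ee^{X_\phi(t)}$ solves

$$v=\phi+g*F(v).\tag{2}$$

It is the increasing limit of the iterates of (2) started from $0$. Hence it lies below every non-negative supersolution. Write $u_s=u[sf]$ and $\Pi=\int_0^\infty\mathbb P(X_f(t)\in\cdot)\,dt$. Then

$$\mathbb Ee^{sZ^\mu_0}=e^{\mu\Phi(s)},\qquad \Phi(s)=\int_0^\infty F(u_s(t))\,dt=\int(e^{sy}-1)\,\Pi(dy).\tag{3}$$

Define

$$\sigma=\sup\{s:\Phi(s)<\infty\},\qquad L(x)=\Phi(\sigma-1/x),\qquad u=u_\sigma .$$

None of these depends on the baseline. For complex $\zeta$ with $0\le\operatorname{Re}\zeta<\sigma$, put $u_\zeta=\zeta f+g*(\mathbb Ee^{\zeta X_f}-1)$. Then $e^{u_\zeta}=\mathbb Ee^{\zeta X_f}$, and (2) and (3) remain valid.

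The letters $c$ and $C$ denote positive constants whose values may vary.

## 3 The record and its time

We impose the following conditions.

**[C1]** The baseline $\nu$ is positive and Lipschitz on $[0,1]$. Its maximum is $\bar\nu$.

**[C2]** The kernel $g\ge0$ has bounded variation and $0<\eta<1$. Moreover $f,g\le h$ for a bounded non-increasing function $h$ with $\int(1+t)h(t)\,dt<\infty$.

**[C3]** Either $\int(1-\cos\xi f(t))\,dt>0$ for all $\xi\neq0$ (the *non-lattice case*), or $f$ is integer-valued and this holds for $0<|\xi|\le\pi$ (the *lattice case*).

A *level* is a real number in the non-lattice case and an integer in the lattice case.

**Theorem 3.1.** *Under [C1]–[C3], we have $0<\sigma<\infty$ and $L(x)\asymp\log x$ as $x\to\infty$. Put*

$$x_n=\lceil\sigma^{-1}\log n\rceil,\quad L_n=L(x_n),\quad S_n=\sum_{k=1}^ne^{L_n\nu(k/n)},\quad \pi_n(k)=\frac{e^{L_n\nu(k/n)}}{S_n}.$$

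*Then the following hold as $n\to\infty$.*

*(i) $\sum_{k=1}^n|\mathbb P(\hat k_n=k)-\pi_n(k)|\to0$.*

*(ii) There are constants $c_n=\log S_n-\log\log n+O(1)$ such that $\mathbb P(M_n<x)-\exp(-e^{c_n-\sigma x})\to0$ uniformly over levels $x$.*

The idea is as follows. The threshold solution $u$ is bounded and stays away from zero, but it is unstable. Let $w$ solve the linearised equation, and define $V$ and $T(x)$ by

$$w=f+g*(e^uw),\qquad V(t)=1+\int_0^tw,\qquad V(T(x))=x .$$

The function $V$ grows exponentially. The solution $u_{\sigma-z}$ follows $u$ until time $T(1/|z|)\asymp\log(1/|z|)$ and then decays. This gives $\Phi$ a logarithmic singularity at $\sigma$, which Fourier inversion turns into a tail estimate. The next three results are proved in Appendix B. Each assumes [C2] and [C3].

**Lemma 3.2.** *We have $0<\sigma<\infty$, and there is $z_0\in(0,\sigma)$ such that:*

*(i) $|\Phi'(\sigma-z)|\le C/|z|$ for $\operatorname{Re}z>0$ and $|z|\le z_0$;*

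*(ii) $L(x)-L(x')\ge c\log(x/x')-C$ for $x\ge x'\ge1/z_0$;*

*(iii) $\int tF(u_{\sigma-1/x}(t))\,dt\le C(\log x)^2$ for large $x$;*

*(iv) $\Phi(s+i\xi)$ and $\Phi'(s+i\xi)$ are bounded for $0<s<\sigma$ and $\xi$ in any compact set on which $\int(1-\cos\xi f)>0$.*

**Proposition 3.3.** *For levels $x$, define $A_\mu(x)$ by*

$$p_\mu(x)=A_\mu(x)\,x^{-1}\exp\{\mu L(x)-\sigma x\}.\tag{4}$$

*Let $\mu,\mu'$ range over a compact subset of $(0,\infty)$. Then $A_\mu(x)$ is bounded away from $0$ and $\infty$ for large $x$. Moreover $A_{\mu'}(x')/A_\mu(x)\to1$ whenever $x\to\infty$, $x'/x\to1$ and $\mu'-\mu\to0$.*

**Lemma 3.4.** *There is $\delta\in(0,1/2)$ such that $\sup_{k\ge1}\mathbb E\exp\{\tfrac12(1+\delta)\sigma(Z^\mu_0+Z^\mu_k)\}<\infty$ for every $\mu>0$.*

*Proof of Theorem 3.1.* Lemma 3.2(i)–(ii) gives $L(x)\asymp\log x$. Set

$$c_n=\log\{A_{\bar\nu}(x_n)S_n/x_n\},$$

so that $c_n=\log n+O(\log\log n)$. Consider levels $x$ for which $y=\sigma x-c_n$ stays bounded. Then $x/x_n\to1$ and $L(x)=L_n+o(1)$. Also $p_\mu(x)=n^{-1+o(1)}$ uniformly for $\mu$ in the range of $\nu$.

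Since $L_n\to\infty$, the $\pi_n$-mass of $\{k:\nu(k/n)<\bar\nu-\epsilon\}$ tends to zero for every $\epsilon>0$. Proposition 3.3 therefore gives

$$\sum_{k=1}^n\big|p_{\nu(k/n)}(x)-\pi_n(k)e^{-y}\big|\to0.\tag{5}$$

We next remove the old families. Let $b=\lceil n^{\delta/2}\rceil$, with $\delta$ as in Lemma 3.4. Let $\hat Z_k\le Z^n_k$ be the contribution of the families founded in $(k-b,k]$.

For any baseline bounded by $\bar\nu$, write the statistic as $Y+Y'$, the independent contributions of the families of age below $b$ and at least $b$. With $s=\sigma-1/x$ and $\epsilon\in(0,1)$, Lemma 3.2(iii) gives

$$\mathbb P(Y+Y'\ge x,\;Y'>\epsilon)\le e^{-sx}\,\mathbb Ee^{sY}\,\frac{\mathbb Ee^{sY'}-1}{1-e^{-s\epsilon}}\le n^{-1-\delta/2+o(1)}.$$

For $k>b$, let $\mu_-$ and $\mu_+$ be the minimum and maximum of $\nu$ on $[(k-b)/n,k/n]$. Thinning the immigrants yields

$$p_{\mu_-}(x+\epsilon)-n^{-1-\delta/3}\le\mathbb P(\hat Z_k\ge x)\le\mathbb P(Z^n_k\ge x)\le p_{\mu_+}(x-\epsilon)+n^{-1-\delta/3}$$

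for large $n$. In the lattice case $Y'\le\epsilon$ means $Y'=0$, so the shifts by $\epsilon$ can be dropped.

Since $(\mu_+-\mu_-)L_n\to0$ and $\epsilon$ is arbitrary, (4) shows that both middle probabilities equal $(1+o(1))p_{\nu(k/n)}(x)$, uniformly in $k>b$. The indices $k\le b$ contribute $bn^{-1+o(1)}\to0$ in total. Hence (5) holds with $\mathbb P(\hat Z_k\ge x)$ in place of $p_{\nu(k/n)}(x)$. Moreover, with probability tending to one, $Z^n_k$ and $\hat Z_k$ reach $x$ for exactly the same indices.

We now apply the process version of the Chen–Stein bound [2, Theorem 2]. Suppose that each indicator $I_\alpha$ is independent of those outside a neighbourhood $B_\alpha\ni\alpha$. Then the array $(I_\alpha)$ is within total variation distance

$$4\sum_\alpha\Big\{\sum_{\beta\in B_\alpha}\mathbb EI_\alpha\,\mathbb EI_\beta+\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb EI_\alpha I_\beta\Big\}$$

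of an array of independent Poisson variables with the same means.

Take bounded $y_0<\dots<y_J$ and put $y_{J+1}=\infty$. In the lattice case, let the $y_i$ be consecutive points of $\sigma\mathbb Z-c_n$. Let $I_{k,i}$ indicate that $\sigma\hat Z_k-c_n\in[y_i,y_{i+1})$.

The variable $\hat Z_k$ is independent of $\{\hat Z_j:|j-k|\ge b\}$. For $j\ne k$, Lemma 3.4 and Markov's inequality give $\mathbb P(\hat Z_j\ge x,\hat Z_k\ge x)\le n^{-1-\delta+o(1)}$. The Chen–Stein bound is therefore at most $nb\,(n^{-2+o(1)}+n^{-1-\delta+o(1)})$, which tends to zero.

Consequently the indicators of the events $\{\sigma Z^n_k-c_n\in[y_i,y_{i+1})\}$ are within $o(1)$, in total variation, of independent Poisson variables with means $\pi_n(k)(e^{-y_i}-e^{-y_{i+1}})$. This proves (ii), uniformity following from monotonicity.

In the Poisson array, the times of the points are independent with law $\pi_n$, and are independent of their cells. So a point chosen uniformly from the highest occupied cell has a time with law $\pi_n$. Take $-y_0$ and $y_J$ large and, in the non-lattice case, the mesh small. With probability arbitrarily close to one, some cell is occupied and the last cell is not. In the non-lattice case, the highest occupied cell also holds only one point. The chosen time is then $\hat k_n$, which proves (i). ∎

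**Remark 3.5.** Suppose that $\nu$ has a unique maximiser $t_*$, and apply Laplace's method to $\pi_n$.

- If $t_*\in(0,1)$ and $\nu''(t_*)<0$, then $(L_n|\nu''(t_*)|)^{1/2}(\hat k_n/n-t_*)$ is asymptotically standard normal.
- If $t_*=0$ and $\nu'(0)<0$, then $L_n|\nu'(0)|\,\hat k_n/n$ is asymptotically standard exponential.

The record therefore misses the maximum of the baseline by a fraction of the observation window of order $(\log\log n)^{-1/2}$ or $(\log\log n)^{-1}$, respectively.

## 4 The rate of localisation

Define $\rho>0$ and $\kappa$ by

$$e^a\int_0^\infty e^{-\rho t}g(t)\,dt=1,\qquad \kappa=\frac{e^a-1}{\rho}.\tag{6}$$

Thus $\rho$ is the Malthusian parameter of the supercritical kernel $e^ag$. The constant $\kappa$ does not depend on $f$.

### 4.1 Kernels of positive type

**[C4]** $\int_0^\infty g(t)\sin(\omega t)\,dt>0$ for every $\omega>0$.

**Theorem 4.1.** *Under [C1]–[C4], $u(t)\to a$ as $t\to\infty$, and $L(x)=\kappa\log x+\log B+o(1)$ for a constant $B=B(f,g)>0$. Consequently, as $x\to\infty$ through levels,*

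$$\mathbb P(Z^\mu_0\ge x)\sim\frac{B^\mu}{\sigma_0\,\Gamma(\kappa\mu)}\,x^{\kappa\mu-1}e^{-\sigma x},\tag{7}$$

*where $\sigma_0=\sigma$ in the non-lattice case and $\sigma_0=1-e^{-\sigma}$ in the lattice case. Theorem 3.1(i) holds with $\pi_n(k)$ proportional to $(\log n)^{\kappa\nu(k/n)}$.*

*Proof. Step 1: $u\to a$.* We use the classical energy method for kernels of positive type [10, Chapters 16–17].

By Lemma A.2, $u$ is bounded and $\liminf u>0$. Since $g$ has bounded variation, $v=g*F(u)=u-\sigma f$ is Lipschitz, and so is $Y=F(v)$. Integration by parts gives

$$\bar G*Y'=\eta Y-\log(1+Y)+g*(F(u)-F(v)).$$

The last term is integrable. Multiply by the bounded function $Y'$ and integrate over $[0,T]$. The right side stays bounded. Plancherel's identity, applied to $Y'_T=Y'\mathbf 1_{[0,T]}$, then gives

$$\sup_T\int\Big(\int_0^\infty\bar G(t)\cos(\omega t)\,dt\Big)\,|\widehat{Y'_T}(\omega)|^2\,d\omega<\infty .$$

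The inner integral equals $\omega^{-1}\int g(t)\sin(\omega t)\,dt$. It is continuous, and positive for all real $\omega$, including $\omega=0$.

Let $\chi$ be a Schwartz function with compactly supported Fourier transform. By Fatou's lemma $\chi*Y'\in L^2$, and by uniform continuity $\chi*Y'(t)\to0$. Hence every locally uniform limit of the shifts $v(t_j+\cdot)$, $t_j\to\infty$, is constant. Such a constant is positive and solves $v=\eta F(v)$, so it equals $a$.

*Step 2: $u-a$ is integrable.* Let $D=(u-a)\mathbf 1_{\mathbb R_+}$. Then

$$D-e^ag*D=\sigma f-F(a)\bar G+g*(\beta D)$$

for a bounded function $\beta$ with $\beta(t)\to0$. By [C4] and $\eta e^a>1$, the function $1-e^a\hat g$ has no real zero. By Wiener's lemma, the operator on the left is inverted by convolution with a finite measure on $\mathbb R$.

Move $g*(\beta D\mathbf 1_{[0,T]})$ into the forcing term. For large $T$, the resulting equation for $D$ is a contraction on both $L^\infty$ and $L^1\cap L^\infty$. Thus $D\in L^1$.

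*Step 3: $w(t)\sim We^{\rho t}$ with $W>0$.* Put $\tilde w=e^{-\rho t}w$, $\tilde f=e^{-\rho t}f$ and $\tilde g=e^{a-\rho t}g$. Then $\tilde g$ is a probability density and $\tilde w=\tilde f+\tilde g*(e^D\tilde w)$.

Let $\tilde G(t)=\int_t^\infty\tilde g$ and $J(t)=\int_t^\infty\tilde f+\tilde G*(e^D\tilde w)(t)$. Differentiation gives $J'=(e^D-1)\tilde w$. By Lemma A.4, $\tilde w\le CJ$ for large $t$. So $(\log J)'$ is integrable at infinity, $J$ has a finite positive limit, and $\tilde w$ is bounded.

Now $\tilde w-\tilde g*\tilde w$ is bounded, integrable and tends to zero. The key renewal theorem for absolutely continuous laws [3, Section VI.1] applies to such forcing terms and shows that $\tilde w$ has a limit $W$. Since $J\to W\int\tilde G$, we have $W>0$.

*Step 4: the expansion of $L$.* Let $t_x=\rho^{-1}\log x$, so that $t_x=T(x)+O(1)$. Put $U_x=u_{\sigma-1/x}(t_x+\cdot)$. Up to a term vanishing locally uniformly, these functions are uniformly bounded and Lipschitz.

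By Lemma A.5(i), every subsequential limit $U$ satisfies

$$U=g*F(U),\qquad0\le U\le a,\qquad|a-U(t)-We^{\rho t}|\le Ce^{2\rho t}\qquad(t\in\mathbb R).$$

The difference $\Delta$ of two such limits satisfies $|\Delta|\le e^ag*|\Delta|$ and $\sup_te^{-2\rho t}|\Delta(t)|<\infty$. Since $e^a\int e^{-2\rho t}g<1$, we get $\Delta=0$. So $U_x$ converges.

Write

$$L(x)=\int_0^{t_x}F(u)+\int_{-t_x}^0\{F(U_x(t))-F(u(t_x+t))\}\,dt+\int_0^\infty F(U_x).$$

By Step 2, the first term is $F(a)t_x$ plus a constant plus $o(1)$. The other two converge by dominated convergence, using Lemma A.5(i) and (B.1) respectively. This proves the expansion.

In the proof of Proposition 3.3 we therefore have $\Psi(z)=-\kappa\log z$, and $q_\mu$ is the Gamma density with shape $\kappa\mu$. Then (B.5) gives (7).

Finally, $L_n=\kappa\log\log n+O(1)$. Both versions of $\pi_n$ concentrate where $\nu$ is close to $\bar\nu$, so their total variation distance tends to zero. ∎

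In the two cases of Remark 3.5, the centring becomes

$$c_n=\log n+(\kappa\bar\nu-1)\log\log n-\tfrac1j\log\log\log n+\text{const}+o(1),$$

with $j=2$ for an interior maximum and $j=1$ for a maximum at the open.

The next result shows that a large value is not the work of one family. The same mechanism is known for logarithmic combinatorial structures [1].

**Proposition 4.2.** *Assume [C2]–[C4]. Given $Z_0^\mu\ge x$, list the fractions of $Z^\mu_0$ contributed by the individual families in size-biased order. As $x\to\infty$, they converge in law to the size-biased Poisson–Dirichlet sequence with parameter $\theta=\kappa\mu$.*

*Proof.* Let $X_1,X_2,\dots$ be the contributions in that order, and let $\Pi_x$ be the image of $\Pi$ under division by $x$. The measure $ye^{\sigma xy}\Pi_x(dy)$ has Laplace transform $-\Psi_x'(z)\to\kappa/z$, in the notation of Appendix B. So it converges vaguely to $\kappa\,dy$.

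Let $\chi$ be continuous with compact support in $\{y_1,\dots,y_j>0,\ |y|<1\}$, where $|y|=\sum y_i$. By the Mecke formula, $\mathbb E[\chi(X_1/x,\dots,X_j/x);Z_0^\mu\ge x]$ equals

$$\mu^j\int\chi(y)\,\mathbb E\Big[\prod_{i=1}^j\frac{y_i}{Z^\mu_0/x+y_i+\dots+y_j};\ Z^\mu_0\ge x(1-|y|)\Big]\prod_{i=1}^j\Pi_x(dy_i).$$

By (7), the overshoot of $Z^\mu_0$ above a high level is $O_{\mathbb P}(1)$, and $p_\mu(x(1-|y|))/p_\mu(x)\sim(1-|y|)^{\theta-1}e^{\sigma x|y|}$. After division by $p_\mu(x)$, the display therefore converges to the integral of $\chi$ against

$$\theta^j(1-|y|)^{\theta-1}\prod_{i=1}^j(1-y_1-\dots-y_{i-1})^{-1}.$$

This is the probability density of the first $j$ terms of the stated sequence. Since $Z^\mu_0/x\to1$ under the conditioning, the result follows. ∎

### 4.2 Kernels with a sharp latent period

One might expect (6) to hold for every kernel. It does not.

**Theorem 4.3.** *Fix $\eta\in(0,1)$. For $0<\epsilon<1/4$, let*

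$$f(t)=g(t)=\eta\epsilon^{-1}(1-|t-1|/\epsilon)_+ .$$

*Then [C2] and [C3] hold, and $\limsup_{x\to\infty}L(x)/\log x\le C\epsilon$, where $C$ depends only on $\eta$. In contrast, the constant $\kappa$ in (6) tends to $(e^a-1)/\log(\eta e^a)>0$ as $\epsilon\to0$.*

*Proof.* The conditions and the limit of $\kappa$ are immediate. In this proof $c$, $C$ and the constants in $O(\epsilon)$ depend only on $\eta$. Let $y=F(u)$, and let $k$ be the uniform density on $[-\epsilon/2,\epsilon/2]$. Then

$$u(t)=\sigma g(t)+\eta\,(k*k*y)(t-1).$$

*Step 1: a bound on $u$ independent of $\epsilon$.* Choose $b$ such that $\eta F(v)\ge4v$ for all $v\ge b$. If $u\ge v\ge b$ on an interval $I$ of length $\epsilon$, then $u\ge\eta F(v)/2\ge2v$ on $I+1$. Iterating would contradict the boundedness of $u$. So $u\ge b$ on no interval of length $\epsilon$.

It follows that $\sigma\|g\|_\infty\le2b$. For an interval $I'$ of length $\epsilon/2$, we have $u\ge\eta(4\epsilon)^{-1}\int_{I'}y$ on an interval of length $\epsilon$. Hence $\int_{I'}y\le4b\epsilon/\eta$, and so $u\le18b$.

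*Step 2: $u$ is small on average.* We adapt the Lyapunov function used for synchronous iterations with symmetric weights [16]. Write $\Delta y(t)=y(t)-y(t-1)$ and $P(y)=(1+y)\log(1+y)-y$. Since $u=P'(y)$ and $P''\ge c$ on the range of $y$,

$$\int_{-\infty}^Tu\,\Delta y\ge\int_{T-1}^TP(y)+c\int_{-\infty}^T(\Delta y)^2 .$$

Put $m=k*y$. Inside an integral over an interval, moving the symmetric convolution $k*$ from one bounded factor to the other costs $O(\epsilon)$. Also $\int\sigma g=O(\epsilon)$. So for $T>2$,

$$\int_{-\infty}^Tu\,\Delta y=\eta\int_{-\infty}^Tm(t-1)\Delta m(t)\,dt+O(\epsilon)\le\frac\eta2\int_{T-1}^Tm^2+O(\epsilon).$$

For the same reason, $\eta\int_{T-1}^Tm^2=\int_{T-1}^Ty(t)u(t+1)\,dt+O(\epsilon)$.

These bounds first show that $\Delta y\in L^2$, and therefore $\int_{T-1}^T|u(t+1)-u(t)|\,dt\to0$. They then give

$$\limsup_{T\to\infty}\int_{T-1}^T\{P(y)-\tfrac12yu\}\le C\epsilon .$$

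The power series of the integrand in $u$ has non-negative coefficients and begins with $u^3/12$. So $\limsup\int_{T-1}^Tu^3\le C\epsilon$.

Next, $\int_{T-1}^Tu=\eta\int_{T-1}^TF(u)+O(\epsilon)+o(1)$, and $\eta F(u)\le\frac12(1+\eta)u+Cu^3$. Hence

$$\limsup_{T\to\infty}\int_{T-1}^TF(u)\le C\epsilon.\tag{8}$$

*Step 3: a growth rate independent of $\epsilon$.* Let $\delta=a/4$. For a small $c>0$,

$$e^v(v-\delta)_+\ge(1+c)\{F(v)-\delta/\eta\}\qquad(v\ge0).$$

Indeed, for $v\le\delta$ the right side is negative. For $v\ge\delta$, the minimum of the difference is $(1+c)(1+\delta/\eta)-e^{\delta+c}$, which is positive for small $c$.

Convolving with $g$ gives $g*\{e^u(u-\delta)_+\}\ge(1+c)(u-\delta)_+$ on $[2,\infty)$. Let $e^{2\gamma}=1+c$. Since $g$ is supported in $[0,2]$, the function $e^{\gamma t}(u(t)-\delta)_+$ is a subsolution of $v=g*(e^uv)$ on $[2,\infty)$.

By Lemma A.4, $w$ dominates a positive multiple of this subsolution on some interval of length $2$. By comparison it does so from then on. By Lemma A.2(ii), $u$ exceeds $a/2$ in every interval of a certain fixed length. Hence $\liminf e^{-\gamma t}V(t)>0$, and $T(x)\le\gamma^{-1}\log x+O(1)$.

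Combining this with (8) and (B.2) completes the proof. ∎

Tilting the law by $e^{\sigma Z_0^\mu}$ formally multiplies all birth rates at time $-t$ by $e^{u(t)}$. Under [C4], a record is thus prepared by a steady supercritical phase. By (8), with a sharp latent period it is prepared by narrow waves.

## 5 Examples of non-exponential $g$

Consider the three families of [14], with shape $\alpha$ and scale $\beta$. Counts fall under the lattice case of [C3]. The choice $f=g$ falls under the non-lattice case, because $g$ is continuous and non-constant on $(0,\infty)$.

**Generalised Pareto.** Condition [C2] holds for $0<\alpha<1$. The kernel is strictly decreasing, so pairing consecutive half-periods of the sine gives [C4].

**Gamma.** Condition [C2] holds for $\alpha\ge1$. The sine transform is $\eta(1+\beta^2\omega^2)^{-\alpha/2}\sin(\alpha\arctan\beta\omega)$, so [C4] holds for $1\le\alpha\le2$. In that range

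$$\kappa=\frac{\beta(e^a-1)}{(\eta e^a)^{1/\alpha}-1}.$$

**Weibull.** Condition [C2] holds for $\alpha\ge1$. Here $\bar G(t)=\eta e^{-(t/\beta)^\alpha}$. For $\alpha\le2$, its cosine transform is a multiple of a symmetric stable density, which is positive. So [C4] holds for $1\le\alpha\le2$.

All three simulation models of [14] therefore satisfy [C1]–[C4]. Their Gamma model has $\eta=1/2$, $\alpha=2$ and $\beta=1/2$, giving $a\approx1.256$ and $\kappa\approx3.86$. Limits in iterated logarithms are approached slowly, and we make no claim of accuracy at the sample sizes used there.

Finally, fix the normalised kernel, let $m$ be its mean, and let $\eta\uparrow1$. Then $a\sim2(1-\eta)$ and $\rho\sim(1-\eta)/m$, so $\kappa\to2m$. The exponent $\kappa\mu-1$ in (7) thus tends to the exponent found in [13].

## 6 Conclusion

The baseline of a Hawkes process does locate its busiest period, but only at an iterated-logarithm rate. The constant in that rate is explicit for kernels of positive type, and a sharp latent period can make it arbitrarily small.

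We have treated maxima over a grid of times, and not the supremum of the intensity in continuous time. For Gamma and Weibull kernels with $\alpha>2$, Theorem 3.1 applies, but we have not determined the range of $\alpha$ in which (6) remains correct.

## Appendix A. Preparation of proofs

Assume [C2] and $\int f>0$. An *envelope* is a bounded, non-increasing, integrable function $\mathbb R_+\to\mathbb R_+$. Both $h$ and $\bar G$ are envelopes. We use three elementary facts.

**(F1)** If $y\ge0$ is locally bounded and $y(t)\le C\int_T^ty$ for $t\ge T$, then $y=0$ on $[T,\infty)$. "By comparison" means that this is applied to the positive part of a difference.

**(F2)** Let $q\eta<1$ and $R=\sum_{j\ge1}q^jg^{*j}$, so that $\int(1+t)R<\infty$. If $y\ge0$ is locally bounded and $y\le k+q\,g*y$, then $y\le k+R*k$. If $k$ is an envelope, $y$ is therefore bounded by the envelope $k(t)+\|R\|_1k(t/2)+k(0)\int_{t/2}^\infty R$.

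**(F3)** There is $D_0$ with the following property. If $y,m\ge0$, $y\ge g*m$ and $m\ge cy$, then for every $\ell$ there is $c_\ell>0$, depending only on $\ell$, $c$ and $g$, such that

$$y(t)\ge c_\ell\int_{T-\ell}^Tm\qquad(T\ge0,\ \ T+D_0\le t\le T+D_0+\ell).\tag{A.1}$$

To see this, note that $g$ is bounded below on some interval $[t_1,t_2]$. For $j\ge2$, the function $g^{*j}$ then dominates a continuous function that is positive on $(jt_1,jt_2)$. These intervals cover a half-line $[D_0,\infty)$, and $y\ge\sum_{j\ge1}2^{-j}c^{j-1}g^{*j}*m$. We may increase $D_0$ whenever convenient.

**Lemma A.1.** *Given an envelope $k$ and $K>0$, there is $\ell$ with the following property. Suppose that $0\le\phi\le k$, $T\ge\ell$, $u[\phi]\le K$ on $[0,T]$ and $u[\phi]\le a/2$ on $[T-\ell,T]$. Then $u[\phi]$ is bounded by an envelope.*

*Proof.* Let $b=a/2$, and choose $\ell$ with $k(\ell)+F(K)\bar G(\ell)\le b-\eta F(b)$. Each iterate $v\le u[\phi]$ of (2) is a bounded subsolution. For $t>T$ it satisfies

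$$v(t)\le b+\int_T^tg(t-r)\{F(v(r))-F(b)\}_+\,dr .$$

By comparison $v\le b$ on $[T,\infty)$, and so the same holds for $u[\phi]$. With $q=F(b)/b<1/\eta$, the function $y=u[\phi](T+\cdot)$ satisfies $y\le k+F(K)\bar G+q\,g*y$. Now apply (F2). ∎

Let $\phi\ge0$ be bounded by an envelope. Call $\phi$ *subcritical* if $u[\phi]$ is bounded by an envelope. Call it *critical* if $u[\phi]$ is bounded but $\phi$ is not subcritical.

**Lemma A.2.** *(i) If $\phi$ is subcritical and $k$ is an envelope, then $\phi+\min(k,\epsilon)$ is subcritical for small $\epsilon>0$.*

*(ii) Let $\phi$ be critical and $U=u[\phi]$. Then $U$ exceeds $a/2$ in every interval of a certain fixed length, and $\liminf U>0$. For each $\delta\in(0,1)$ there are $\ell,\gamma,t_0>0$ such that, for $t\ge t_0$ and $0\le\epsilon\le1-\delta$,*

$$\int_0^\ell g(r)\{F(U(t-r))-F((1-\epsilon)U(t-r))\}\,dr\ge e^{\gamma\ell}\epsilon\,U(t).\tag{A.2}$$

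*(iii) We have $0<\sigma<\infty$. The function $\sigma f$ is critical, and $sf$ is subcritical for $0\le s<\sigma$.*

*Proof.* (i) Let $K=\|u[\phi]\|_\infty+1$. Take $\ell$ from Lemma A.1 for an envelope of $\phi+k$, and take $T\ge\ell$ with $u[\phi]\le a/4$ on $[T-\ell,T]$. Put $M=e^K\|g\|_\infty$. If $\epsilon e^{MT}\le\min(1,a/4)$, then $u[\phi]+\epsilon e^{Mt}$ is a supersolution on $[0,T]$ for the forcing $\phi+\epsilon$. So Lemma A.1 applies.

(ii) The first assertion follows from Lemma A.1. Let $K=\|U\|_\infty$, and choose $\ell'$ with $F(K)\bar G(\ell')\le a/8$. At any large $t$ with $U(t)>a/2$, equation (2) gives $\|g\|_\infty\int_{t-\ell'}^tF(U)\ge a/4$. Then (A.1), with $y=U$ and $m=F(U)$, gives $U\ge c_0>0$ eventually.

Since $F''\ge1$ on $\mathbb R_+$, we have $F(v)-F((1-\epsilon)v)\ge\epsilon F(v)+\frac12\epsilon\delta v^2$. For large $t$, the left side of (A.2) is therefore at least

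$$\epsilon\big\{U(t)-\phi(t)-F(K)\bar G(\ell)+\tfrac12\delta c_0^2(\eta-\bar G(\ell))\big\}.$$

For large $\ell$ and then large $t_0$, the bracket exceeds $U(t)$ by a positive constant. As $U\le K$, (A.2) follows for small $\gamma$.

(iii) Part (i) with $\phi=0$ gives $\sigma>0$. Let $s<\sigma$ and $b=a+1$. Choose $\ell\ge1$ with $(\eta-\bar G(\ell))F(b)\ge b$. If $u_s\ge b$ on $[T-\ell,T]$, then for $t>T$,

$$u_s(t)\ge b-e^b\int_T^tg(t-r)(b-u_s(r))_+\,dr .$$

By comparison $u_s\ge b$ on $[T,\infty)$, which contradicts $\Phi(s)<\infty$.

Hence (A.1) gives $\int_{T-1}^TF(u_s)\le C$, uniformly in $T$ and $s<\sigma$. Since $F(u_s)\ge sf$, we get $\sigma<\infty$. Also $u_s\le\sigma h(0)+C\sum_{j\ge0}h(j)$, so $u$ is bounded by monotone convergence.

By (i) and the definition of $\sigma$, the function $\sigma f$ is not subcritical. By (ii), $sf$ is not critical when $\Phi(s)<\infty$. ∎

**Lemma A.3.** *Let $\phi$ be critical and $U=u[\phi]$. There are $c,\gamma,D_0>0$ such that every locally bounded $y\ge0$ with $y\ge g*(e^Uy)$ satisfies*

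$$y(t)\ge ce^{\gamma(t-T)}\int_{T-1}^Ty\qquad(T\ge0,\ t\ge T+D_0).$$

*Proof.* Divide (A.2) by $\epsilon$ and let $\epsilon\to0$. The function $\underline y(t)=e^{\gamma t}U(t)$ then satisfies

$$\underline y(t)\le\int_0^\ell g(r)e^{U(t-r)}\underline y(t-r)\,dr\qquad(t\ge t_0).$$

Take $D_0\ge t_0$. By (A.1) with $m=y$, we have $y\ge ce^{-\gamma T}(\int_{T-1}^Ty)\,\underline y$ on $[T+D_0,T+D_0+\ell]$. By comparison this persists for all later times. Since $\liminf U>0$, the claim follows. ∎

Write $\mathcal Ky=g*(e^uy)$ and $\mathcal G=\sum_{j\ge0}\mathcal K^j$, so that $w=\mathcal Gf$.

**Lemma A.4.** *We have $w\le CV$ everywhere and $w\ge cV$ for large $t$. Thus $c\le(\log V)'\le C$ eventually. Moreover $\mathcal G(V^2)\le CV^2$.*

*Proof.* The equation for $w$ gives $w\le CV$, and hence $V(t)\le CV(t-D_0)$. Apply Lemma A.3 with $T=t-D_0-j$ and sum over $j=0,1,\dots$. This gives $\int_0^{t-D_0}w\le Cw(t)$. For large $t$ the left side is at least $cV(t-D_0)$, so $w\ge cV$.

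Next,

$$(wV-\mathcal K(wV))(t)\ge\int_0^tg(t-r)e^{u(r)}w(r)\{V(t)-V(r)\}\,dr\ge0 .$$

Restrict $t-r$ to an interval, away from zero, on which $g$ is bounded below. This shows that the integral is at least $cV(t)^2$ for all $t$ beyond some $t_3$. Therefore $\mathcal G(V^2\mathbf 1_{(t_3,\infty)})\le CwV\le CV^2$.

The function $\mathcal G(V^2\mathbf 1_{[0,t_3]})$ is bounded on $[0,t_3]$ by Gronwall's inequality. On $(t_3,\infty)$ it equals $\mathcal Gk$ for a bounded $k$ supported there. So it too is at most $CV^2$. ∎

**Lemma A.5.** *Let $\zeta=\sigma-z$, with $0<\operatorname{Re}z<\sigma$ and $|z|\le R$. Put*

$$d=u-u_\zeta,\qquad w_\zeta=\partial_\zeta u_\zeta,\qquad m=e^u-\operatorname{Re}e^{u_\zeta}.$$

*(i) We have $\operatorname{Re}d\ge0$, $|d|\le|z|w$, $|w_\zeta|\le w$ and $|d-zw|\le C|z|^2V^2$.*

*(ii) Given $\epsilon>0$, there are $C_0$, $q\in(1,1/\eta)$ and an envelope $H$, independent of $z$ and $T$, with the following property. If $\int_{T-1}^Tm\ge\epsilon$, then $|e^{u_\zeta}|\le q$ on $[T+C_0,\infty)$, and*

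$$|u_\zeta(T+t)|\le H(t),\qquad|w_\zeta(T+t)|\le V(T)H(t)\qquad(t\ge0).$$

*Proof.* (i) Since $|\mathbb Ee^{\zeta X_f}|\le e^u$, we have $\operatorname{Re}d\ge0$. The definition of $u_\zeta$ then shows that $u_\zeta$ and $d$ are bounded, uniformly for $|z|\le R$. Moreover

$$d=zf+\mathcal K(1-e^{-d}),\qquad w_\zeta=f+g*(e^{u_\zeta}w_\zeta).$$

When $\operatorname{Re}d\ge0$, we have $|1-e^{-d}|\le|d|$ and $|1-e^{-d}-d|\le|d|^2/2$. Iteration gives $|d|\le|z|w$ and $|w_\zeta|\le w$. It also gives $|d-zw|\le|z|^2\mathcal G(w^2)$, to which Lemma A.4 applies.

(ii) Put $y=\operatorname{Re}d$. Then $y\ge g*m$ and $m\ge F(u)-F(u-y)\ge cy$.

Choose $\delta\in(0,1)$ so small that $q=\exp(\delta\|u\|_\infty)<1/\eta$. Take $\ell$, $\gamma$ and $t_0$ from (A.2), and let $D_0\ge t_0$. By (A.1), there is $\epsilon_0>0$, independent of $z$ and $T$, such that

$$y(t)\ge\varepsilon(t)u(t),\qquad\varepsilon(t)=\min\{\epsilon_0e^{\gamma(t-T)},\,1-\delta\},$$

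on $[T+D_0,T+D_0+\ell]$.

For later $t$, we have $y(t)\ge\int_0^\ell g(r)\{F(u)-F(u-y)\}(t-r)\,dr$. The function $\varepsilon u$ satisfies the reverse inequality, by (A.2) and because $\varepsilon(t-r)\ge e^{-\gamma\ell}\varepsilon(t)$ for $r\le\ell$. The integrand is increasing and Lipschitz in $y\ge0$. By comparison, $y\ge\varepsilon u$ from then on.

Thus $\operatorname{Re}u_\zeta\le\delta u\le\log q$ after some time $T'=T+C_0$. There $|F(u_\zeta)|\le q|u_\zeta|$, and so

$$|u_\zeta(T'+\cdot)|\le C(h+\bar G)+q\,g*|u_\zeta(T'+\cdot)|,$$

$$|w_\zeta(T'+\cdot)|\le CV(T)(h+\bar G)+q\,g*|w_\zeta(T'+\cdot)|.$$

Apply (F2). On $[T,T']$ we have $|u_\zeta|\le C$ and $|w_\zeta|\le CV(T)$, which completes the proof. ∎

## Appendix B. Technical lemmas and proofs of main results

### Proof of Lemma 3.2

Lemma A.2(iii) gives $0<\sigma<\infty$. Fix a small $\delta>0$, let $|z|$ be small, and put $T_1=T(\delta/|z|)$.

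On $[T_1-1,T_1]$, Lemmas A.4 and A.5(i) give $c\delta\le|d|\le1$. For $\operatorname{Re}d\ge0$ and $|d|\le1$, we have $m=e^u\operatorname{Re}(1-e^{-d})\ge c|d|^2$. So Lemma A.5(ii) applies at $T_1$ with a fixed $\epsilon$. With $T=T(1/|z|)\ge T_1$, we obtain an envelope $H$, independent of $z$, such that

$$|u_{\sigma-z}(T+t)|\le H(t),\qquad|w_{\sigma-z}(T+t)|\le H(t)/|z|\qquad(t\ge0).\tag{B.1}$$

On $[0,T]$ we use Lemma A.5(i) and $\int_0^Tw\le1/|z|$. Since $\Phi'(\zeta)=\int e^{u_\zeta}w_\zeta$, this proves (i). It also gives

$$\Phi(\sigma-z)=\int_0^{T(1/|z|)}F(u)+O(1).\tag{B.2}$$

Part (ii) follows from (B.2), because $\liminf u>0$ and $(\log V)'\le C$.

For (iii), let $s=\sigma-1/x$ and $T'=T(x)+C_0=O(\log x)$. Then

$$u_s\le\sigma h+Cg*\mathbf 1_{[0,T']}+q\,g*u_s .$$

By (F2), $\int(1+t)u_s\le C(\log x)^2$. Since $F(u_s)\le Cu_s$, (iii) follows.

For (iv), let $\zeta=s+i\xi$. An immigrant is childless with probability $e^{-\eta}$, so

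$$m(t)\ge\mathbb E[1-\cos\xi X_f(t)]\ge e^{-\eta}(1-\cos\xi f(t)).$$

Each $\xi$ in the compact set therefore has a neighbourhood on which Lemma A.5(ii) applies with a fixed $T$ and $\epsilon$. Compactness completes the proof. ∎

### Proof of Proposition 3.3

Let $x=x_j\to\infty$ be levels, and let $\mu_j\to\mu>0$. Put $\Psi_x(z)=\Phi(\sigma-z/x)-L(x)$, so that $\Psi_x(1)=0$. For $\operatorname{Re}z>0$ and $|z|\le z_0x$, Lemma 3.2(i)–(ii) gives

$$|\Psi_x'(z)|\le C/|z|,\qquad\operatorname{Re}\Psi_x(z)\le C-c\log|z|\quad\text{if }|z|\ge1.\tag{B.3}$$

The second bound uses the first along the arc from $|z|$ to $z$. By Montel's theorem, we may pass to a subsequence along which $\Psi_x\to\Psi$ locally uniformly on the right half-plane.

*The limit law.* Let $s=\sigma-1/x$ and $Z=Z_0^{\mu_j}$. Let $Q$ have density $e^{sZ-\mu_jL(x)}$ with respect to $\mathbb P$. Under $Q$, the variable $Z/x$ has Laplace transform $\exp\{\mu_j\Psi_x(1+\theta)\}$.

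It follows that the functions $\exp\{\mu'\Psi(1+\theta)\}$, $\mu'>0$, are the Laplace transforms of the marginals $P_{\mu'}$ of a subordinator. By (B.3), $\Psi(\theta)=o(\theta)$ and $\Psi(\theta)\to-\infty$ as $\theta\to\infty$. So the subordinator has no drift and has infinite Lévy measure. Each $P_{\mu'}$ therefore has no atom at zero and has support $\mathbb R_+$ [18, Theorem 24.10].

The measure $tP_{\mu'}(dt)$ has Fourier transform $-\mu'\Psi'(1-iy)e^{\mu'\Psi(1-iy)}$, which is integrable by (B.3). Thus $P_{\mu'}$ has a density $q_{\mu'}$ that is continuous on $(0,\infty)$. This density is positive on a dense open subset of $\mathbb R_+$. By continuity and Fatou's lemma,

$$q_\mu(1)\ge\int_0^1q_{\mu/2}(t)\,q_{\mu/2}(1-t)\,dt>0 .$$

*A local limit theorem.* Let $m_j(dt)=\mathbb E_Q[Z;\,Z-x\in dt]$. Its Fourier transform satisfies

$$x^{-1}\hat m_j(y/x)=-e^{-iy}\mu_j\Psi_x'(1-iy)\,e^{\mu_j\Psi_x(1-iy)} .$$

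For $|y|\le z_0x/2$, this is at most $C(1+|y|)^{-1-c}$ in modulus.

Take $R=\pi$ in the lattice case, and any $R$ in the non-lattice case. For $z_0/2\le|\xi|\le R$, Lemma 3.2(iv) gives $|\hat m_j(\xi)|\le Ce^{-\mu_jL(x)}\to0$. By dominated convergence and Fourier inversion, every continuous $\chi$ satisfies

$$\frac1{2\pi}\int_{-R}^R\chi\,\hat m_j\to\chi(0)\,q_\mu(1),\qquad\sup_j\int_{-R}^R|\hat m_j|<\infty.\tag{B.4}$$

In the lattice case, (B.4) says that the masses $m_j(\{i\})$ are uniformly bounded and each tends to $q_\mu(1)$.

In the non-lattice case we use a standard device [6, Chapter 10]. Let $k$ be a strictly positive, continuous, integrable function whose Fourier transform has compact support. Apply (B.4) to the transforms of $e^{i\omega t}k(t)$. By Lévy's continuity theorem, $k\,dm_j\to q_\mu(1)k\,dt$ weakly. Applying the bound in (B.4) to translates of $k$ gives $\sup_{j,t}m_j([t,t+1])<\infty$.

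*The tail.* Undoing the tilt gives

$$p_{\mu_j}(x)=e^{\mu_jL(x)-\sigma x+1}\int_{[0,\infty)}\frac{e^{-st}}{x+t}\,m_j(dt).$$

In both cases, therefore,

$$A_{\mu_j}(x_j)\to e\,q_\mu(1)/\sigma_0\in(0,\infty),\tag{B.5}$$

with $\sigma_0$ as in Theorem 4.1. Every sequence has a subsequence of this kind, which proves the two-sided bound.

The limit depends only on $\mu$ and $\Psi$. If $x'/x\to1$, then $\Psi_{x'}(z)=\Psi_x(zx/x')-\Psi_x(x/x')$ has the same limit $\Psi$. This proves the last assertion. ∎

### Proof of Lemma 3.4

Let $\tau_k$ denote the shift $\tau_kf=f(\cdot-k)$. As in (3), it suffices to bound $\int F(u[\frac12(1+\delta)\sigma(f+\tau_kf)])$ uniformly in $k$.

First fix $k$. Put $\phi=\frac12\sigma(f+\tau_kf)$ and $\bar u=\frac12(u+\tau_ku)$. Then

$$\bar u=\phi+g*F(\bar u)+g*E,\qquad E=\tfrac12\{F(u)+F(\tau_ku)\}-F(\bar u)\ge0 .$$

If $E$ vanished almost everywhere, strict convexity would give $u=\tau_ku$ almost everywhere. That would force $u=0$, since $u$ vanishes on the negative half-line. So $\int E>0$.

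Since $\bar u$ is a supersolution, $U=u[\phi]\le\bar u$. The bounded function $y=\bar u-U$ satisfies $y\ge g*(e^Uy)+g*E$, so it is not almost everywhere zero. If $\phi$ were critical, Lemma A.3 would make $y$ unbounded. Hence $\phi$ is subcritical. By Lemma A.2(i), so is $(1+\delta_k)\phi$ for some $\delta_k>0$.

For large $k$, take $s=3\sigma/4$ and an envelope $H\ge u_s$. By Lemma A.2(i), $\psi=sf+\min(H,\epsilon)$ is subcritical for some $\epsilon>0$. Suppose that $H(k)\le\epsilon$. For $t\ge k$ we then have

$$sf(t)+\int_0^kg(t-r)F(u_s(r))\,dr\le u_s(t)\le\min\{H(t-k),\epsilon\}.$$

So the function equal to $u_s$ on $[0,k)$ and to $\tau_ku[\psi]$ on $[k,\infty)$ is a supersolution for the forcing $s(f+\tau_kf)$. This gives the bound $\Phi(s)+\int F(u[\psi])$, which does not depend on $k$.

Finally, take $\delta<1/2$ smaller than the finitely many $\delta_k$ with $H(k)>\epsilon$. ∎
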